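# A Short Construction of Schemata of Resolution Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aravantinos and Peltier showed that a closed tableau for a regular propositional schema in conjunctive normal form yields a convergent rewrite system, of size linear in the tableau, that generates a resolution refutation of every instance. We give a shorter proof, with one recursive symbol per node and a single invariant. We also show directly, by variable elimination, that every unsatisfiable schema of this class has a refutation schema without formula variables. No linear size bound is claimed for this second system.

A propositional schema is a finite description of an infinite sequence of formulæ, such as $p_0\wedge\bigwedge_{\mathtt i=1}^{\mathtt n}(p_{\mathtt i-1}\Rightarrow p_{\mathtt i})\wedge\neg p_{\mathtt n}$. For *regular* schemata, the tableau procedure STAB [2] decides whether all instances are unsatisfiable. Some applications need more than this verdict. The cut-elimination method CERES [5], for example, builds its output from a resolution refutation. The main theorem of Aravantinos and Peltier [4, Theorem 18] provides such refutations for regular schemata in conjunctive normal form: a closed tableau can be translated into a convergent rewrite system of linear size that computes a refutation of each instance.

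We give a simpler proof of this result (Theorem 7), with a different rewrite system. The tableau calculus, the resolution rule, the language of rewrite systems and the size bound are unchanged. The proof in [4] attaches two symbols to each node, one for a derivation and one for its conclusion, and defines them in eight cases by matching formulæ modulo associativity and commutativity. Here each node has one symbol, whose argument holds only side clauses. Five of the seven tableau rules then become a single operation, a renaming of variables. We evaluate each symbol with the side clauses left as variables, and everything needed at a branching is read off the last line of the result by substitution. This also settles a case that the rules printed in [4] leave out (Remark 9).

Side clauses, and the idea of feeding the conclusion of one branch into the other, come from [4]. Behind them is the splitting argument of Anderson and Bledsoe [1]. Our variables act like the selector literals of SAT solving [10], and skipping a branch when a split was not used is standard in theorem provers (see [11]). Later work studies other formats for refutation schemata, in the propositional [7] and first-order [6] settings. We know of no other proof of the linear-size translation.

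A second construction in [4, Theorem 28] avoids formula variables, by means of a weaker looping rule and several auxiliary tableaux. We obtain systems of the same shape for every unsatisfiable regular schema in conjunctive normal form (Theorem 11), by iterating Davis–Putnam elimination [8] until a clause set repeats. This is close in spirit to the terminating resolution calculus of Aravantinos, Echenim and Peltier [3].

Sections 1 and 2 recall the logic and the tableau calculus. Section 3 proves the main theorem, Section 4 treats systems without formula variables, and Section 5 concludes.

## 1 Propositional schemata

We use the presentation of regular schemata given in [4]. As in its tableau calculus, formulæ are in negation normal form and defined symbols occur positively.

Let $\Omega$ be a set of *propositional symbols*, and let $\Upsilon$ be a set of *defined symbols* with a well-founded order $\prec$. An *index* is $k$ or $\mathtt m+k$, where $\mathtt m$ is an arithmetic variable and $k\in\mathbb N$ is the *offset* of the index. *Formulæ* are built with $\wedge$ and $\vee$ from $\top$, $\bot$, *literals* $p_a,\neg p_a$ ($p\in\Omega$) and *defined atoms* $v_a$ ($v\in\Upsilon$), where $a$ is an index.

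**Definition 1** The system $\mathcal R$ has two rules for each $v\in\Upsilon$, namely $v_0\to\psi$ and $v_{\mathtt i+1}\to\phi$. All indices in $\psi$ are $0$, and those in $\phi$ belong to $\{0,\mathtt i,\mathtt i+1\}$. Every defined symbol in $\psi$ or $\phi$ is smaller than $v$, except that $\phi$ may contain $v_0$ and $v_{\mathtt i}$. ◇

A formula depends through $\mathcal R$ on finitely many symbols, by König's lemma, so we take $\Omega$ and $\Upsilon$ to be finite.

We use two standard criteria for convergence, that is, confluence and termination.

- A system is confluent if its left-hand sides are linear and do not overlap [13].
- A system terminates if the function symbols have a well-founded order such that each right-hand side is a proper subterm of its left-hand side, or contains only function symbols smaller than the head of that left-hand side. This is a special case of the recursive path ordering [9].

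For the second criterion we count each indexed symbol as a function symbol of its own. Ordering the defined atoms first by offset and then by $\prec$, above all other symbols, shows that $\mathcal R$ is convergent.

A *schema* is a formula with indices in $\{0,\mathtt n,\mathtt n+1\}$. Its *instance* $\phi[k]$ is the $\mathcal R$-normal form of $\phi\{\mathtt n\leftarrow k\}$, an ordinary propositional formula. A finite set of schemata is read as a conjunction, and is *unsatisfiable* if all its instances are. A schema is in *conjunctive normal form* (CNF) if none of its instances has a conjunction inside a disjunction. This is the hypothesis made in [4, Section 3.1].

## 2 Proof procedure

A *tableau* $\mathcal T$ is a finite tree in which each node $\alpha$ is labeled by a finite set of schemata $\mathcal T(\alpha)$. It is grown from its root by expanding leaves that do not contain $\bot$, with the following rules. Formulæ that a rule does not mention are copied to the children.

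- *Normalisation* replaces a reducible defined atom by its $\mathcal R$-normal form.
- *$\wedge$-Decomposition* replaces $\phi_1\wedge\phi_2$ by $\phi_1,\phi_2$.
- *$\vee$-Decomposition* creates two children, replacing $\phi_1\vee\phi_2$ by $\phi_1$ and by $\phi_2$.
- *Closure* replaces $p_a,\neg p_a$ by $\bot$.
- *Purity* replaces a literal of index $\mathtt n+1$ by $\top$, if none of the rules above applies.

A node to which none of these five rules applies is a *layer*. There are two further rules.

- *Loop Detection* replaces a subset $\Phi$ of the label by $\bot$, if $\Phi$ labels an already expanded layer anywhere in the tree.
- *Explosion* applies when no other rule does and $\mathtt n$ occurs in the label $\Phi$. It creates two children, labeled $\Phi\{\mathtt n\leftarrow0\}$ and $\Phi\{\mathtt n\leftarrow\mathtt n+1\}$.

The tableau is *closed* if every leaf contains $\bot$. Its *size* is the total size of its labels. If the root is in CNF then so is every label, since each instance of a new formula is $\top$, $\bot$ or a subformula of an instance of an old one.

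The layer invoked by Loop Detection at a node $\alpha$ was itself expanded earlier, by Explosion or by Loop Detection. Following these references back in time, we reach a node expanded by Explosion whose label is included in $\mathcal T(\alpha)$. We call it the *companion* of $\alpha$.

**Definition 2** The *steps* of $\mathcal T$ are the following, for every index $a$.

- If $\alpha$ is expanded by Normalisation, Decomposition or Purity, then $(\alpha,a)\leadsto(\beta,a)$ for each child $\beta$.
- If $\alpha$ is expanded by Loop Detection, then $(\alpha,a)\leadsto(\beta,a)$ for its companion $\beta$.
- If $\alpha$ is expanded by Explosion, with children $\beta_0$ and $\beta_1$ in the order above, then $(\alpha,0)\leadsto(\beta_0,0)$ and $(\alpha,a+1)\leadsto(\beta_1,a)$.

For a step from $\alpha$ to $\beta$, the *origin* $o(\psi)\in\mathcal T(\alpha)$ of a formula $\psi\in\mathcal T(\beta)$ is a formula from which $\psi$ was obtained. For copied formulæ and for loop steps, $o(\psi)=\psi$. ◇

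**Proposition 3** *There is no infinite chain of steps.*

PROOF. All steps except loop steps go down the tree. An infinite chain would therefore contain infinitely many loop steps, each followed by an Explosion step. A loop step starts from a label containing $\mathtt n$, so none can come after a step to a child $\beta_0$, below which $\mathtt n$ does not occur. Hence infinitely many steps lower the offset, while none raises it. This is impossible. ∎

## 3 Constructing resolution proofs

### 3.1 Propositional resolution calculus

A *clause* is a finite set of literals, written as a disjunction in which $\bot$ contributes nothing. If $\top$ has to be read as a clause or as part of one, it stands for $t_0\vee\neg t_0$, with $t$ a fresh symbol. Thus every propositional formula without $\wedge$ is a clause. The clausal form of an instance of a CNF schema is given by
$$\mathrm{cl}(\top)=\emptyset,\qquad \mathrm{cl}(F\wedge G)=\mathrm{cl}(F)\cup\mathrm{cl}(G),\qquad \mathrm{cl}(F)=\{F\}\ \text{ otherwise}.$$

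A *derivation* from a clause set $S$ is a sequence of clauses, each of which belongs to $S$ or has the form $C\vee C'$ for two earlier clauses $p_k\vee C$ and $\neg p_k\vee C'$. As in [4], $C$ and $C'$ are arbitrary clauses, and there is no weakening rule. A *refutation* is a derivation containing the empty clause. A refutation of a formula is a refutation of its clausal form.

We also allow variables to occur in clauses, as extra literals that are never resolved upon. Substituting clauses for these variables turns a derivation from $S$ into a derivation from the corresponding instance of $S$.

### 3.2 A language for representing refutations

The *$\Delta$-expressions* of [4] are built from formulæ and *$\Delta$-variables* $X,Y,\dots$ using $\vee$, $\wedge$, a concatenation operator $\cdot$, and indexed *$\Delta$-symbols*, which occur as $d_a$ or $d_a(\Delta)$. An expression built by concatenation from clauses denotes the sequence of those clauses. A rewrite system on $\Delta$-expressions is *propositional* if it has no $\Delta$-variables.

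All our matching is syntactic. The tuple $(Y_1,\dots,Y_m)$ abbreviates $Y_1\cdot(Y_2\cdot(\dots\cdot Y_m))$, so several arguments can be passed without extending the language. We use three auxiliary $\Delta$-symbols $*$, $\mathrm{last}$ and $\mathrm{if}$, whose index $0$ is omitted, and five rules:
$$\begin{gathered}
\mathrm{last}(Y\cdot Z)\to Z,\qquad \bot\vee Y\to Y,\qquad *\vee Y\to *,\\
\mathrm{if}(*,Y,Z)\to Y,\qquad \mathrm{if}(\bot,Y,Z)\to Z.
\end{gathered}\tag{1}$$
A disjunction of copies of $*$ and $\bot$ reduces to $*$ if it contains $*$, and to $\bot$ otherwise.

### 3.3 From closed tableaux to resolution proofs

Fix a closed tableau $\mathcal T$ whose root is in CNF. Give each formula $\psi$ occurring in a label its own $\Delta$-variable $X_\psi$. Order each label arbitrarily, and let $\vec X^\alpha$ be the tuple $(X_\psi)_{\psi\in\mathcal T(\alpha)}$. Put
$$H(\alpha,k)=\{\,C\vee X_\psi \mid \psi\in\mathcal T(\alpha),\ C\in\mathrm{cl}(\psi[k])\,\}.$$

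We want an expression $d^\alpha_k(\vec X^\alpha)$ that derives a disjunction of variables from $H(\alpha,k)$. The only real work occurs at a disjunction $\phi_1\vee\phi_2$. We run the first branch with $\phi_2$ added to the side clause of $\phi_1$. If $\phi_2$ reaches the last line, the second branch removes it. Otherwise we have already finished. To find out which case holds, we substitute $*$ for $X_{\phi_1}$ and $\bot$ for the other variables.

**Definition 4** The system $\mathfrak S(\mathcal T)$ consists of $\mathcal R$, the rules (1), and the following rules for one $\Delta$-symbol $d^\alpha$ per node $\alpha$.

1. If $\alpha$ is a leaf:
$$d^\alpha_{\mathtt n}(\vec X^\alpha)\to X_\bot\cdot X_\bot.$$

2. If $\alpha$ is expanded by Closure on $p_a,\neg p_a$:
$$d^\alpha_{\mathtt n}(\vec X^\alpha)\to\big((p_a\vee X_{p_a})\cdot(\neg p_a\vee X_{\neg p_a})\big)\cdot(X_{p_a}\vee X_{\neg p_a}).$$

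3. If $\alpha$ is expanded by $\vee$-Decomposition on $\phi=\phi_1\vee\phi_2$, with children $\beta_1,\beta_2$:
$$d^\alpha_{\mathtt n}(\vec X^\alpha)\to\mathrm{if}\big(\mathrm{last}(P),\ (D\cdot E)\cdot\mathrm{last}(E),\ D\big).$$
Here, writing $D_i(Y)$ for $d^{\beta_i}_{\mathtt n}(\vec X^{\beta_i})\{X_{\phi_i}\leftarrow Y\}$, we use the abbreviations
$$D=D_1(\phi_2\vee X_\phi),\qquad E=D_2\big(\mathrm{last}(D_1(X_\phi))\big),$$
and $P$ is $d^{\beta_1}_{\mathtt n}(\vec X^{\beta_1})$ with $*$ for $X_{\phi_1}$ and $\bot$ for all other variables.

4. In all other cases, for each step $(\alpha,a)\leadsto(\beta,b)$, where $a=\mathtt n$, or $a\in\{0,\mathtt n+1\}$ in the case of Explosion:
$$d^\alpha_a(\vec X^\alpha)\to d^\beta_b\big((X_{o(\psi)})_{\psi\in\mathcal T(\beta)}\big).$$

◇

**Lemma 5** *$\mathfrak S(\mathcal T)$ is convergent.*

PROOF. The left-hand sides are linear, and no head symbol occurs strictly inside one. Two left-hand sides with the same head differ by $0$ against a successor, or by $*$ against $\bot$. This gives confluence.

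For termination, order the symbols $d^\alpha_a$ along $\leadsto$, which is well founded by Proposition 3. Put the defined atoms below them, ordered as in Section 1, and all remaining symbols at the bottom. The rules (1) return proper subterms, and every other rule introduces only symbols smaller than its head. ∎

**Lemma 6** *For every node $\alpha$ and every $k\in\mathbb N$, the expression $d^\alpha_k(\vec X^\alpha)$ reduces to a derivation $\Gamma\cdot W$ from $H(\alpha,k)$, where $W$ is a disjunction of variables from $\vec X^\alpha$.*

PROOF. We use induction along $\leadsto$, and the fact that both reductions and derivations are preserved by substitution. Cases 1 and 2 of Definition 4 are immediate.

In case 4, let $(\alpha,k)\leadsto(\beta,l)$. For each $\psi\in\mathcal T(\beta)$, the formula $\psi[l]$ is $o(\psi)[k]$, one of its two conjuncts, or $\top$. So the renaming $X_\psi\leftarrow X_{o(\psi)}$ maps $H(\beta,l)$ into $H(\alpha,k)$. Apply it to the derivation for $(\beta,l)$.

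In case 3, replace $\mathtt n$ by $k$ throughout, and let $\Gamma_i\cdot W_i$ be the derivation for $(\beta_i,k)$. As $\phi$ is in CNF, $\phi_1[k]$ and $\phi_2[k]$ are clauses. All formulæ of $\mathcal T(\beta_i)$ other than $\phi_i$ belong to $\mathcal T(\alpha)$. Hence, for every clause $Y$,
$$D_i(Y)\ \text{ reduces to }\ (\Gamma_i\cdot W_i)\{X_{\phi_i}\leftarrow Y\},\ \text{ a derivation from }\ H(\alpha,k)\cup\{\phi_i[k]\vee Y\}.\tag{2}$$
Since $\phi_1[k]\vee\phi_2[k]\vee X_\phi$ belongs to $H(\alpha,k)$, it follows that $D$ reduces to a derivation from $H(\alpha,k)$.

- Suppose $X_{\phi_1}$ does not occur in $W_1$. Then $\mathrm{last}(P)$ reduces to $\bot$, and the rule returns $D$. Its last line is $W_1$, as required.

- Suppose $X_{\phi_1}$ occurs in $W_1$. Then $\mathrm{last}(P)$ reduces to $*$, and the rule returns $(D\cdot E)\cdot\mathrm{last}(E)$. Put $V=W_1\{X_{\phi_1}\leftarrow X_\phi\}$. The last line of $D$ is the clause $\phi_2[k]\vee V$, and $E$ reduces to $D_2(V)$. By (2), $D\cdot E$ therefore reduces to a derivation from $H(\alpha,k)$. Its last line is $W_2\{X_{\phi_2}\leftarrow V\}$, a disjunction of variables from $\vec X^\alpha$. Appending $\mathrm{last}(E)$ repeats this line and gives the form $\Gamma\cdot W$. ∎

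**Theorem 7** *Let $\mathcal T$ be a closed tableau whose root is in CNF. The system $\mathfrak S(\mathcal T)$ is convergent, and the rules that it adds to $\mathcal R$ have total size linear in the size of $\mathcal T$. For every node $\alpha$ and every $k\in\mathbb N$, the normal form of $d^\alpha_k(\bot,\dots,\bot)$ is a refutation of $\mathcal T(\alpha)[k]$. In particular, $\mathcal T(\alpha)$ is unsatisfiable.*

PROOF. Convergence is Lemma 5. The rules for $\alpha$ contain a bounded number of subformulæ of $\mathcal T(\alpha)$ and a bounded number of tuples, each of length at most $|\mathcal T(\alpha)|+1$. This gives the size bound.

Now substitute $\bot$ for every variable in Lemma 6. The set $H(\alpha,k)$ becomes the clausal form of $\mathcal T(\alpha)[k]$, and $W$ becomes the empty clause, so we have a refutation. The only rule that can still apply is $\bot\vee Y\to Y$, which changes no clause. ∎

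**Example 8** Take $\bigvee_{\mathtt i=1}^{\mathtt n}p_{\mathtt i}\wedge\bigwedge_{\mathtt i=1}^{\mathtt n}\neg p_{\mathtt i}$, as in [4, Example 4]. It is represented by $\{\sigma_{\mathtt n},\tau_{\mathtt n}\}$ with
$$\sigma_0\to\bot,\quad\sigma_{\mathtt i+1}\to p_{\mathtt i+1}\vee\sigma_{\mathtt i},\quad\tau_0\to\top,\quad\tau_{\mathtt i+1}\to\neg p_{\mathtt i+1}\wedge\tau_{\mathtt i}.$$
After Explosion at the root $\alpha$, the base case closes by Normalisation. The other case splits on $p_{\mathtt n+1}\vee\sigma_{\mathtt n}$. Its first branch ends by Closure, and its second loops to $\alpha$. So $d^\alpha_0(X,Y)$ reduces to $X\cdot X$, and $d^\alpha_{k+1}(X,Y)$ reduces to $(D\cdot E)\cdot\mathrm{last}(E)$ with
$$D=(p_{k+1}\vee\sigma_k\vee X)\cdot(\neg p_{k+1}\vee Y)\cdot(\sigma_k\vee X\vee Y),\qquad E=d^\alpha_k(X\vee Y,\,Y).$$
For $X=Y=\bot$, this removes the literals of the long clause one at a time. ♣

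**Remark 9** The test in case 3 has no counterpart in [4, Definition 11], which always enters the second branch. Consider $\{p_0\vee q_0,\neg q_0,r_0,\neg r_0\}$. Split the disjunction, then close the first branch on $r_0$ and the second on $q_0$. The first branch produces no clause of the form $q_0\vee X$, but the rule of [4] for the second branch requires one. Rewriting then stops at an expression that is not a sequence of clauses. So some change to the printed system is necessary.

## 4 Propositional rewrite systems

If we give up the size bound, we can dispense with $\Delta$-variables, and a tableau is needed only to know that the schema is unsatisfiable.

Let $\Psi$ be a finite set of CNF schemata. After normalisation by $\mathcal R$, all its defined atoms have index $\mathtt n$. Its conjuncts other than $\top$ are then disjunctions of literals and atoms $v_{\mathtt n}$, which we treat as sets and call *clause schemata*. Starting from these, eliminate each atom $x$ of the form $p_{\mathtt n+1}$ in turn, as in [8]:

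- for every pair $x\vee C$, $\neg x\vee C'$ in the current set, with $x$ occurring in neither $C$ nor $C'$, record the lines $(x\vee C)\cdot(\neg x\vee C')\cdot(C\vee C')$ and add $C\vee C'$ to the set;
- then discard all clause schemata in which $x$ occurs.

Let $\mathrm{El}(\Psi)$ be the final set, whose indices are all $0$ or $\mathtt n$. Let $\Lambda(\Psi)$ be the sequence of recorded lines.

**Lemma 10** *The set $\mathrm{El}(\Psi)$ is in CNF, and for every $k\in\mathbb N$:*

1. *$\Lambda(\Psi)[k]$ followed by any refutation of $\mathrm{El}(\Psi)[k]$ is a refutation of $\Psi[k]$;*
2. *if $\Psi[k]$ is unsatisfiable, then so is $\mathrm{El}(\Psi)[k]$.*

PROOF. A clause schema containing $x$ or $\neg x$ is not a lone defined atom, so by the CNF hypothesis its instances contain no $\wedge$. The same then holds for the resolvents. Thus $\mathrm{El}(\Psi)$ is in CNF, and $\Lambda(\Psi)[k]$ is a derivation from $\Psi[k]$. Every clause of $\mathrm{El}(\Psi)[k]$ occurs in this derivation or is a clause of $\Psi[k]$, which proves 1.

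For 2, consider the elimination of $x=p_{\mathtt n+1}$, and take a model of the $k$-th instance of the new set. It satisfies all the formulæ $C[k]$ or all the formulæ $C'[k]$, since it satisfies each $C[k]\vee C'[k]$. Make $p_{k+1}$ false in the first case and true otherwise. This affects no $C[k]$, no $C'[k]$ and no retained clause schema, because $v_k$ unfolds into atoms of index at most $k$. Clause schemata containing both $x$ and $\neg x$ are true in any case. We have obtained a model of the $k$-th instance of the old set. ∎

**Theorem 11** *Let $\Phi$ be an unsatisfiable finite set of CNF schemata. One can compute a convergent propositional system, with a symbol $\gamma$, such that for every $k\in\mathbb N$ the normal form of $\gamma_k$ is a refutation of $\Phi[k]$.*

PROOF. Define
$$S_0=\mathrm{El}(\Phi),\qquad S_j^+=S_j\{\mathtt n\leftarrow\mathtt n+1\},\qquad S_{j+1}=\mathrm{El}(S_j^+).$$
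Since $S_j^+[k]=S_j[k+1]$, every $S_j$ is unsatisfiable by Lemma 10. There are only finitely many clause schemata with indices $0$ and $\mathtt n$, so $S_r=S_m$ for some $m<r$. For $j<r$, let $\Pi_j$ be a refutation of the propositional formula $S_j[0]$. One exists, and is found by saturation, because resolution is complete [12]. Add to $\mathcal R$ the rules
$$\gamma_{\mathtt n}\to\Lambda(\Phi)\cdot\gamma^0_{\mathtt n},\qquad\gamma^j_0\to\Pi_j,\qquad\gamma^j_{\mathtt n+1}\to\Lambda(S_j^+)\cdot\gamma^{j+1}_{\mathtt n}\qquad(j<r),$$
where $\gamma^r$ means $\gamma^m$ and empty sequences are omitted.

The criteria of Section 1 give convergence: order the $\gamma^j_a$ by offset, above the defined atoms and below the $\gamma_a$. By Lemma 10 and induction on $k$, each $\gamma^j_k$ reduces to a refutation of $S_j[k]$. One more use of Lemma 10 gives the claim for $\gamma_k$. ∎

By Theorem 7, this applies to the root of any closed tableau in CNF. The existence of such systems is already implicit in [4, Theorems 21 and 28]; the gain is in the proof.

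**Example 12** Let $\Phi=\{\neg p_0,\neg q_0,p_{\mathtt n}\vee q_{\mathtt n},v_{\mathtt n}\}$, with $v_0\to\top$ and $v_{\mathtt i+1}\to(q_{\mathtt i}\vee\neg p_{\mathtt i+1})\wedge(p_{\mathtt i}\vee\neg q_{\mathtt i+1})\wedge v_{\mathtt i}$. Here $S_0=\Phi$. In $S_0^+$, eliminating $p_{\mathtt n+1}$ yields $q_{\mathtt n+1}\vee q_{\mathtt n}$, and eliminating $q_{\mathtt n+1}$ then yields $p_{\mathtt n}\vee q_{\mathtt n}$. Hence $S_1=S_0$, and we recover the recursion of [4, Example 29]. ♣

## 5 Conclusion

For regular schemata in CNF, the linear-size translation of closed tableaux into resolution rests on one invariant: when the side clauses are left as variables, each node derives a disjunction of those variables. Propositional systems need only variable elimination and the pigeonhole principle, but that argument gives only a doubly exponential bound on their size. It does not settle the question raised in [4] of whether a propositional system can be extracted from every closed tableau in polynomial time.
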